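\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mud}{\mu_{\mathrm{disk}}}
\newcommand{\muin}{\mu_{\mathrm{in}}}
\newcommand{\muout}{\mu_{\mathrm{out}}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\theoremstyle{plain}
  \newtheorem{theorem}{Theorem}[section]
  \newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
  \newtheorem{definition}[theorem]{Definition}
  \newtheorem{assumption}[theorem]{Assumption}

\begin{document}

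\title[Optimal eigenvalue rigidity]{Optimal eigenvalue rigidity for non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_n$ be an $n\times n$ matrix whose entries are independent copies of a random variable $\xi$ with mean zero, unit variance, and all moments finite, where $\xi$ is real or $\E\xi^2=0$. We determine how closely the eigenvalues of $X_n/\sqrt n$ can be matched with $n$ evenly spaced deterministic points of the unit disk, such as the predicted locations of E.~Meckes and M.~Meckes. With probability tending to one, the least possible value of the largest displacement in the bulk is exactly the largest distance from a bulk location to the spectrum, and this distance is $((4\log n)^{1/4}+o(1))/\sqrt n$.

We also show that, with probability tending to one, the $\infty$-Wasserstein distance to the circular law equals an explicit function of the spectral radius and is asymptotic to $\frac12\sqrt{\log n/n}$. The entries need not have a density or match further moments with a Gaussian, so matrices of random signs are included.
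\end{abstract}

\maketitle

\section{Introduction}

Given an $n\times n$ complex matrix $M$, list its eigenvalues with multiplicity as $\lambda_1(M),\dots,\lambda_n(M)$, and put
\[ \mu_M:=\frac1n\sum_{i=1}^n\delta_{\lambda_i(M)}. \]
If $X_n$ has independent and identically distributed (iid) entries with mean zero and variance one, then $\mu_{X_n/\sqrt n}$ approaches the uniform distribution $\mud$ on the unit disk. This is the circular law, proved in this generality by Tao and Vu \cite{TVESD}; its history is told in \cite{BC}.

For Wigner matrices, the semicircle law has a much stronger form known as rigidity: every eigenvalue is close to its own deterministic location \cite{EYY}. The size of the largest deviation, with its constant, was found by Claeys, Fahs, Lambert, and Webb \cite{CFLW} for unitarily invariant ensembles, and by Bourgade, Lopatto, and Zeitouni \cite{BLZ} for a class of Wigner matrices. Complex eigenvalues have no natural order, so in the plane rigidity is a matching problem. One fixes $n$ points in the disk and looks for the labeling of the eigenvalues that makes the largest displacement as small as possible.

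E.~Meckes and M.~Meckes \cite{MM} introduced such a set of predicted locations and proved that most eigenvalues of a complex Gaussian matrix are within $n^{-1/4+o(1)}$ of theirs. In their study of partial linear statistics, O'Rourke and Williams \cite[Lemma 3.3]{OW} obtained the same bound for iid entries with all moments finite, with $n^{3/4+o(1)}$ eigenvalues excepted. The average displacement is better understood. Jalowy \cite{J} bounded the $1$-Wasserstein distance to $\mud$ by $n^{-1/2+o(1)}$ for matrices with independent entries and all moments finite, and showed that its mean has order $n^{-1/2}$ in the complex Gaussian case; see also \cite{CHM}. The local circular law \cite{AEK,BYY} describes the spectrum down to the scale $n^{-1/2+o(1)}$, and variances of eigenvalue counts have recently been estimated in \cite{CEK,Per}.

Here we solve the matching problem for real and complex iid matrices with all moments finite. No eigenvalue is excepted, and the optimal value is identified exactly.

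\subsection{The model and notation}

An \emph{iid matrix} with \emph{atom variable} $\xi$ is an $n\times n$ matrix $X_n=(x_{ab})$ whose entries are independent copies of $\xi$. The real and complex Ginibre ensembles are the cases in which $\xi$ is a standard real or complex Gaussian.

\begin{assumption}\label{assump}
The atom variable satisfies $\E\xi=0$, $\E|\xi|^2=1$, and $\E|\xi|^p<\infty$ for every $p$. Moreover, either $\xi$ is real-valued (the \emph{real case}) or $\E\xi^2=0$ (the \emph{complex case}).
\end{assumption}

We set $\F=\R$ and $\beta=1$ in the real case, and $\F=\C$ and $\beta=2$ in the complex case. Asymptotic notation refers to $n\to\infty$, and $A\ll B$ means $A=O(B)$. An event holds \emph{with high probability} if its probability is $1-o(1)$, and \emph{with overwhelming probability} if its probability is $1-O_\alpha(n^{-\alpha})$ for every $\alpha>0$. The open disk with center $x$ and radius $t$ is $B(x,t)$. Planar integrals with no measure displayed are taken with respect to area. We identify $\Z^2$ with the Gaussian integers and write $\sqrt{-1}$ for the imaginary unit.

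\subsection{Eigenvalue rigidity}

\begin{definition}[Predicted locations]\label{def:loc}
Fix $C_0\ge1$. Deterministic points $\gamma_1,\dots,\gamma_n$ are \emph{predicted locations} if their mutual distances are at least $1/(C_0\sqrt n)$ and the closed unit disk is a union of $n$ compact \emph{cells}, where the $i$th cell contains $\gamma_i$, has area $\pi/n$, and has diameter at most $C_0/\sqrt n$. We call $i$ a \emph{bulk} index if $|\gamma_i|\le1-(\log n)/\sqrt n$.
\end{definition}

The points of \cite{MM} are an example: put $2j-1$ equally spaced points on the circle of radius $(j-1)/\sqrt n$ for $1\le j\le\sqrt n-1$, and space the remaining points equally on the unit circle. The cells are annular sectors.

Every location must be matched to some eigenvalue. So under any labeling, the largest displacement in the bulk is at least
\[ \mathfrak d_n:=\max_{i\text{ bulk}}\ \min_{1\le j\le n}\bigl|\lambda_j(X_n/\sqrt n)-\gamma_i\bigr|. \]
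Our main result says that this bound is attained.

\begin{theorem}[Optimal rigidity]\label{thm:main}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}, and let $\gamma_1,\dots,\gamma_n$ be predicted locations. With high probability,
\begin{equation}\label{eq:dn}
\bigl|\sqrt n\,\mathfrak d_n-(4\log n)^{1/4}\bigr|\le(\log n)^{-1/8},
\end{equation}
and the eigenvalues of $X_n/\sqrt n$ have a labeling $\lambda_1,\dots,\lambda_n$ such that
\begin{equation}\label{eq:bulk}
\max_{i\text{ bulk}}|\lambda_i-\gamma_i|=\mathfrak d_n
\end{equation}
and
\begin{equation}\label{eq:all}
|\lambda_i-\gamma_i|\le(|\lambda_i|-1)_++\frac{4(\log n)^{0.45}}{\sqrt n}\qquad\text{for all }1\le i\le n.
\end{equation}
\end{theorem}

We make three comments. First, \eqref{eq:bulk} is an exact identity: the largest hole is the only obstruction to a matching in the bulk. Independent uniform points behave differently. Their matching distance has order $(\log n)^{3/4}/\sqrt n$ \cite{LS}, which is much larger than their holes. Elboim, Spinka, and Yakir \cite{ESY} proved that hole probabilities govern the matching tails of perturbed lattices, up to a constant in the exponent, and they list the Ginibre process among their open problems. Second, the quantity $(4\log n)^{1/4}$ is known to describe the largest nearest-neighbor gap of the complex Ginibre ensemble \cite{LO,Mo}. In \eqref{eq:dn} it is the same for real and complex entries. Third, the exponents $1/8$ and $0.45$ have not been optimized.

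\subsection{Rate of convergence to the circular law}

The strongest of the Wasserstein distances is
\[ W_\infty(\mu,\nu):=\inf_\pi\ \operatorname*{ess\,sup}_{(x,y)\sim\pi}|x-y|, \]
where $\pi$ runs over the couplings of $\mu$ and $\nu$. Let $\varrho_n$ be the spectral radius of $X_n/\sqrt n$, and define $t_n$ by
\[ \mud\bigl(B(\varrho_n,t_n)\bigr)=1/n. \]
The outermost eigenvalue has to receive mass $1/n$, so $W_\infty(\mu_{X_n/\sqrt n},\mud)\ge t_n$. This bound is also attained.

\begin{theorem}[Exact Wasserstein distance]\label{thm:W}
Let $X_n$ be an iid matrix satisfying Assumption \ref{assump}. With high probability,
\[ W_\infty(\mu_{X_n/\sqrt n},\mud)=t_n. \]
Moreover, in probability,
\[ \sqrt{\frac n{\log n}}\;t_n\longrightarrow\frac12,\qquad \sqrt n\,(\log n)^{1/6}\,(t_n-\varrho_n+1)\longrightarrow\Bigl(\frac{3\pi}4\Bigr)^{2/3}. \]
\end{theorem}

The fluctuations of $W_\infty$ are therefore determined by those of the spectral radius, which are studied in \cite{CEX2,R,RS}.

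\subsection{Overview and outline}

Section \ref{sec:match} deduces both theorems from local bounds on the electric field of the spectrum, stated as Theorem \ref{thm:local}. The use of potential estimates to verify Hall's marriage condition goes back to Sodin and Tsirelson \cite{SoT}. We need a sharp version, in which the disk is the only extremal shape.

Section \ref{sec:gin} proves the local bounds for the two Ginibre ensembles. As in \cite{BBNY}, we condition on the eigenvalues outside a disk and work from large scales to small ones. The resampling step is related to the isotropic averaging of \cite{Th}.

Section \ref{sec:comp} passes to general entries. It is a replacement argument for log-determinants in the spirit of \cite{TV}, with the interpolation of \cite{KY} and the smoothed maximum of \cite{LLM}. In the bulk such arguments usually need four matching moments. We use the invariance of the spectrum under conjugation to show that the third moments have no effect, and that the fourth moment acts only through a signed count of $4$-cycles in the matrix. This count has asymptotically Gaussian moments, so it cannot make an unlikely event likely. Cycle counts play a similar part in contiguity theorems for random graphs \cite{Ba,Ja}. The appendix contains the local law and the estimates on small singular values that we need.

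\section{Proof of Theorems \ref{thm:main} and \ref{thm:W}}\label{sec:match}

From now on all lengths are multiplied by $\sqrt n$. Thus $\lambda_i$ denotes an eigenvalue of $X_n$ itself, the cells have area $\pi$, and $D$ is the closed disk of radius $\sqrt n$ about the origin. Put
\[ \ell:=\log n,\qquad r_n:=(4\ell)^{1/4},\qquad s:=\ell^{0.45},\qquad h:=\ell^{0.6}. \]
Let $\mu:=\sum_i\delta_{\lambda_i}$, and let $\sigma$ be the measure with density $1/\pi$ on $D$. Its potential $V:=2\log|\cdot|*\sigma$ equals $|z|^2-n+n\log n$ on $D$ and $n\log|z|^2$ elsewhere. Fix a smooth radial probability density supported in $B(0,1)$, and let $\varphi$ be its rescaling to $B(0,1/\ell)$. Define
\[ \mu_\varphi:=\mu*\varphi,\qquad U:=2\log|\cdot|*\mu_\varphi-V,\qquad e(x,t):=\int_{B(x,t)}|\nabla U|^2. \]
Then $\Delta U=4\pi(\mu_\varphi-\sigma)$.

\begin{theorem}[Local estimates]\label{thm:local}
Under the hypotheses of Theorem \ref{thm:main}, for each fixed $\eps\in(0,0.01)$ the following hold with high probability.
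\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=11mm]
\item $e(x,3h)\le\ell^{1.62}$ for all $x\in D$.
\item If $|x|\le\sqrt n-\ell/2$, then
\[ e(x,\ell^{0.46})\le8\pi(\ell+\ell^{0.95}),\qquad e(x,\ell^{0.29})\le8\pi(\ell+\ell^{0.61}). \]
\item For some bulk index $i$, the disk $B(\gamma_i,r_n-\ell^{-1/8})$ contains no eigenvalue.
\item $\bigl|\max_i|\lambda_i|-\sqrt n-\frac12\sqrt\ell\bigr|\le\eps\sqrt\ell$. If $i\ne j$ and $|\lambda_i|,|\lambda_j|\ge\sqrt n+0.45\sqrt\ell$, then $|\lambda_i-\lambda_j|\ge\ell/2$.
\end{enumerate}
\end{theorem}

The rest of this section is deterministic. We assume that (P1)--(P4) hold and that $n$ is large.

\subsection{Tools}

\begin{lemma}\label{lem:geom}
Let $A\subset D$ be compact and nonempty, and let $\rho>0$. Put
\[ d:=\dist(\cdot,A),\qquad S:=\{z\in D:0<d(z)<\rho\},\qquad f:=(1-d^2/\rho^2)_+. \]
Then $\area(S)\le2\int_Sf$ and $\int_D|\nabla f|^2\le4\rho^{-2}\int_Sf$. If $\{d<\rho\}\subset D$, then also
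\[ \area(S)\ge\pi\rho^2+\rho\min\{\diam A,\rho/2\}. \]
\end{lemma}

\begin{proof}
We use an argument of Kneser \cite{K}. Let $a(z)$ be a point of $A$ nearest to $z$. The vectors $a(z)-a(z')$ and $z-z'$ have nonnegative inner product. Hence, for $0<\theta<1$, the map $z\mapsto(1-\theta)a(z)+\theta z$ multiplies distances by at least $\theta$. It maps $D$ into $D$ and multiplies $d$ by $\theta$. Therefore
\[ \area\{z\in D:0<d(z)<\theta\rho\}\ge\theta^2\area(S). \]
Integrating against $2\theta\,d\theta$ gives the first claim. The second follows from the first, because $|\nabla f|^2=4\rho^{-2}(1-f)$ almost everywhere on $S$.

For the last claim, choose coordinates in which $0$ and $b:=\diam A$ belong to $A$. Then $A$ lies in the strip $0\le\Re z\le b$, and outside this strip $S$ contains two half-disks of radius $\rho$. For $0<t<\min\{b,\rho/2\}$, the line $\Re z=t$ meets $S$ in length at least $\rho$. Indeed, if the line meets $A$, use the segment above the highest point of the intersection; otherwise use its chord in $B(0,\rho)$.
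\end{proof}

Define $r_+$ by $r_+^4=4(\ell+\ell^{0.61})$. Then $r_+=r_n+O(\ell^{-0.14})$, and the second bound in (P2) equals $2\pi r_+^4$.

\begin{lemma}\label{lem:small}
Let $A$ be a compact set of diameter $O(r_n)$ that contains a bulk location, and let $\rho=r_n+O(1)$. Suppose that
\[ \kappa:=\tfrac17\min\{\diam A,\rho/2\}+\rho-r_+^2/\rho>0. \]
Then at least $\sigma(A)+\kappa\rho/2$ eigenvalues lie within distance $\rho+1/\ell$ of $A$.
\end{lemma}

\begin{proof}
Take $f$ and $S$ from Lemma \ref{lem:geom}, and put $\Gamma:=\int_Sf$. That lemma gives
\[ \sqrt\Gamma\ge\sqrt{\pi/2}\,\bigl(\rho+\tfrac17\min\{\diam A,\rho/2\}\bigr). \]
The number of eigenvalues in question is at least $\int f\,d\mu_\varphi$. By the Cauchy--Schwarz inequality and (P2),
\[ \int f\,d\mu_\varphi-\sigma(A)=\frac\Gamma\pi-\frac1{4\pi}\int\nabla f\cdot\nabla U\ge\frac{\sqrt\Gamma}\pi\Bigl(\sqrt\Gamma-\sqrt{\frac\pi2}\,\frac{r_+^2}\rho\Bigr)\ge\frac{\kappa\rho}2.\qedhere \]
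\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $r:=\sqrt n\,\mathfrak d_n$. Lemma \ref{lem:small} with $A=\{\gamma_i\}$ and $\rho=r_++1/\ell$ gives $r\le r_++2/\ell$. Together with (P3), this proves \eqref{eq:dn}.

Let $p:\C\to D$ be the nearest-point projection. Join a bulk index $i$ to each eigenvalue $\lambda$ with $|\lambda-\gamma_i|\le r$. Join any other index $i$ to each eigenvalue with $|p(\lambda)-\gamma_i|\le4s$. A perfect matching of this bipartite graph gives \eqref{eq:bulk} and \eqref{eq:all}.

Suppose there is none. By Hall's theorem there is a minimal set $J$ of indices whose set of neighbors $N(J)$ satisfies $|N(J)|<|J|$. By minimality, $J$ cannot be split into two nonempty parts with disjoint sets of neighbors. Let $A$ be the union of the cells of $J$, so that $\sigma(A)=|J|$, and put $\rho:=r-C_0-1/\ell$.

\medskip\noindent\emph{Case 1: all indices in $J$ are bulk and $\diam A\le600r$.}
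The definition of $r$ rules out $|J|=1$. If $\diam A\ge15C_0$, then Lemma \ref{lem:small} applies with $\kappa\ge C_0/7-o(1)$ and gives $|N(J)|\ge|J|$. If $\diam A<15C_0$, then $|J|=O(1)$. In this case apply the lemma to a set consisting of two locations from $J$, with radius $r-1/\ell$. Now $\kappa\ge1/(7C_0)-o(1)$, so $|N(J)|\gg r$. Both conclusions contradict the choice of $J$.

\medskip\noindent\emph{Case 2: $J$ contains an index that is not bulk, or $\diam A>600r$.}
We first fill the narrow gaps of $A$ by setting
\[ \hat A:=\{z:\dist(z',A)<\rho\text{ for all }z'\in B(z,\rho)\}. \]
This compact set satisfies $A\subset\hat A\subset D$ and has the same open $\rho$-neighborhood as $A$. Let $d$, $S$, and $f_1$ be the objects that Lemma \ref{lem:geom} associates with $\hat A$. If $y\in S$, then $B(y,\rho)$ contains a point of $A$ and a point with $d\ge\rho$, and hence a point with $d=\rho/2$. It follows that
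\begin{equation}\label{eq:disk}
B(y,5\rho/4)\setminus A\text{ contains a disk of radius $\rho/4$ on which }f_1\ge7/16.
\end{equation}
Let $A'$ be the union of the non-bulk cells of $J$, and let $d':=\dist(\cdot,A')$, with $d'=\infty$ if $A'$ is empty. On $D$ define
\[ f_2:=\min\{1,(3-d'/s)_+^2\},\qquad f:=\max\{f_1,f_2\},\qquad\Gamma:=\int_{D\setminus A}f, \]
and extend $f$ to $\C$ as $f\circ p$. An eigenvalue that contributes to $\int f\,d\mu_\varphi$ belongs to $N(J)$, and $\int f\,d\sigma=|J|+\Gamma/\pi$. By (P4), the disk $D':=B(0,\sqrt n+h)$ contains the support of $\mu_\varphi$. So Green's formula gives, for any constant $c$,
\begin{equation}\label{eq:hall}
4\pi\bigl(|N(J)|-|J|\bigr)\ge4\Gamma-\int_{D'}|\nabla f||\nabla U|-\int_{\partial D'}|f-c||\nabla U|\,|dz|.
\end{equation}
Put $T:=\{z\in S:f_2<1\}$ and $\Sigma:=\{z\in D:f_1<f_2<1\}$. Almost everywhere,
\[ |\nabla f|\le|\nabla f_1|\mathbf 1_T+|\nabla(f_2\circ p)|\mathbf 1_{p^{-1}(\Sigma)}. \]
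We estimate the contributions of $T$, of $\Sigma$, and of the boundary in turn.

\medskip\noindent\emph{The set $T$.} Every $y\in T$ has $d'(y)>2s$ and is within $\rho$ of a bulk cell. We claim that
\begin{equation}\label{eq:gain}
\int_{B(y,7s)\setminus A}f\ge\frac{5\pi}6\rho^2\qquad\text{for all }y\in T.
\end{equation}
Consider the annuli $\{3j\rho\le|z-y|\le3(j+1)\rho\}$ for $1\le j\le2s/\rho$. If $100$ of them meet $S$, then \eqref{eq:disk} provides $50$ disjoint disks, and these give \eqref{eq:gain}. So assume that fewer do. Each of the other annuli is connected, so it has either $d=0$ throughout or $d\ge\rho$ throughout.

Suppose $d=0$ on some annulus, and let $B$ be the disk that it surrounds. For $0<u<\rho$, the compact set $\{z\in B:d\ge u\}$ contains a disk of radius $\rho-u$, and its open $u$-neighborhood lies in $\{z\in B:d>0\}$. By the Brunn--Minkowski inequality,
\[ \area\{z\in B:0<d<u\}\ge\pi(2u\rho-u^2). \]
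Integrating against $2u\rho^{-2}\,du$ gives \eqref{eq:gain}.

It remains to treat the case in which $d\ge\rho$ on every annulus that misses $S$. If $d'(y)\le5s$, take the disk of radius $s$ about a point of $A'$ nearest to $y$. On this disk $f=1$, and all of it except an area $O(\rho s)$ is disjoint from $A$. This gives \eqref{eq:gain}. If $d'(y)>5s$, one of the first $100$ annuli is disjoint from $A$. There are cells of $J$ inside it, and by the hypothesis of Case 2 there are also cells outside it. The two groups have no common neighbor, since $3\rho>2r$ and $5s-O(r)>4s$. This contradicts the minimality of $J$, and \eqref{eq:gain} is proved.

Tile the plane by squares of side $\ell^{0.46}$, and enlarge each square by $7s$ on all sides. Averaging over translates of the tiling, we can arrange that the integrals of $f\mathbf 1_{D\setminus A}$ over the enlarged squares sum to at most $(1+o(1))\Gamma$. By \eqref{eq:gain}, at most $(1+o(1))\,6\Gamma/(5\pi\rho^2)$ squares meet $T$. By (P2), the integral of $|\nabla U|^2$ over each of these is at most $(2\pi+o(1))\rho^4$. Lemma \ref{lem:geom} now gives
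\begin{equation}\label{eq:Tterm}
\int_T|\nabla f_1||\nabla U|\le\Bigl(\frac{4\Gamma}{\rho^2}\Bigr)^{1/2}\Bigl(\Bigl(\frac{12}5+o(1)\Bigr)\rho^2\Gamma\Bigr)^{1/2}\le3.2\,\Gamma.
\end{equation}

\medskip\noindent\emph{The set $\Sigma$.} Cover $\Sigma$ by the disks $B(y,s)$, where $y$ runs over a maximal $s$-separated subset of $\Sigma$. Each such $y$ has $2s<d'(y)<3s$. Call $y$ \emph{inner} if $B(y,4s)$ meets a bulk cell of $J$, and \emph{outer} otherwise.

If $y$ is outer, move from $y$ toward a nearest point of $A'$ until $d'=s$. The disk of radius $s$ about the point reached is disjoint from $A$, has $f=1$, and meets $D$ in area at least $s^2$. So there are $O(\Gamma/s^2)$ outer points. The part of $D'$ that projects into $B(y,s)$ has area $O(sh)$ and lies in $B(y,3h)$. By (P1), it contributes
\[ O\bigl(s^{-1}(sh)^{1/2}\ell^{0.81}\bigr)=O(\ell^{0.885})=o(s^2) \]
to $\int|\nabla(f_2\circ p)||\nabla U|$. The outer points therefore contribute $o(\Gamma)$ in total.

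If $y$ is inner, then $B(y,4s)$ meets $S$, because it meets $A$ and $y\notin\hat A$. By \eqref{eq:disk} there are $O(\Gamma/\rho^2)$ inner points, and each has $e(y,s)\ll\rho^4$ by (P2). Since $\Sigma$ is disjoint from $A$ and $|\nabla f_2|^2\le4f_2/s^2$, we have $\int_\Sigma|\nabla f_2|^2\le4\Gamma/s^2$. By the Cauchy--Schwarz inequality, the inner points contribute $O(\rho\Gamma/s)=o(\Gamma)$.

\medskip\noindent\emph{The boundary.} By (P4), $U$ is harmonic within distance $h/2$ of $\partial D'$. Hence (P1) gives $|\nabla U|\ll\ell^{0.81}/h=\ell^{0.21}$ on $\partial D'$. The counts above show that $\area(\Sigma)\ll s^2\Gamma/\rho^2$. The trace inequality for a disk is scale invariant, so for a suitable $c$,
\[ \int_{\partial D'}|f-c|\,|dz|\ll\int_D|\nabla f|\ll\frac{\area(S)}\rho+\frac{(\Gamma\area(\Sigma))^{1/2}}s\ll\frac\Gamma\rho. \]
The boundary term in \eqref{eq:hall} is thus $o(\Gamma)$.

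Together with \eqref{eq:Tterm}, these bounds show that the right side of \eqref{eq:hall} is nonnegative. This contradicts the choice of $J$ and proves Theorem \ref{thm:main}.\qed

\subsection{Proof of Theorem \ref{thm:W}}

Label the eigenvalues by the matching just constructed, and assign the $i$th cell to $\lambda_i$. This is a coupling of $\mu$ and $\sigma$. Call $\lambda_i$ an \emph{outlier} if $b_i:=|\lambda_i|-\sqrt n\ge0.45\sqrt\ell$.

For an outlier, let $L_i$ be the intersection of $D$ with the disk about $\lambda_i$ of $\sigma$-mass one. The radius of that disk is at most $\sqrt n\,t_n$ and at most $b_i+2$. For $z\in D$ we have $|z-\lambda_i|^2\ge b_i^2+|z-p(\lambda_i)|^2$, so $L_i\subset B(p(\lambda_i),s)$. Give $L_i$ to $\lambda_i$. Compensate the eigenvalues that lose area with equal areas from the part of the $i$th cell outside $L_i$.

By (P4), the compensated eigenvalues are not outliers, and the exchanges for different outliers involve different cells. After the exchanges, each eigenvalue that is not an outlier is within $0.45\sqrt\ell+O(s)<\sqrt n\,t_n$ of all the points assigned to it. Hence $W_\infty=t_n$.

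A segment of height $y=o(t)$ in a disk of radius $t$ has area $(\frac{4\sqrt2}3+o(1))t^{1/2}y^{3/2}$. For the outermost eigenvalue this area is $\pi+o(1)$, since the curvature of $\partial D$ is negligible. Also $t/\sqrt\ell\to\frac12$ in probability, by (P4). The two limits follow.\qed

\section{Proof of Theorem \ref{thm:local} for the Ginibre ensembles}\label{sec:gin}

In this section $X_n$ is a real or complex Ginibre matrix. We prove the local estimates with some room to spare. Let $\mathcal N$ consist of the predicted locations and the points of $\Z^2\cap B(0,2\sqrt n)$.

\begin{theorem}\label{thm:gin}
With high probability, the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=11mm]
\item $e(x,4h)\ll\ell^{1.6}\log\ell$ for $x\in\mathcal N$ with $|x|\le\sqrt n+1$.
\item $e(x,R/2)\le8\pi\ell+O(R^2\log\ell)$ for $R\in\{\ell^{0.47},\ell^{0.3}\}$ and $x\in\mathcal N$ with $|x|\le\sqrt n-\ell/3$.
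\item Some bulk location is at distance at least $r_n-O(\ell^{-0.13})$ from the spectrum.
\item $\max_i|\lambda_i|=\sqrt n+(\frac12+o(1))\sqrt\ell$, and the eigenvalues of modulus at least $\sqrt n+0.44\sqrt\ell$ are at least $3\ell$ apart.
\item Uniformly in $z\in\C$ and $t\ge\ell^{0.1}$,
\begin{gather*}
\mu(B(z,t))\le t^2+O(t\sqrt\ell+\ell),\qquad\mu(B(z,\ell^{0.1}))\ll\ell^{0.81},\\
\mu(B(z,e^{-t}))\le2+O(\sqrt{\ell/t}).
\end{gather*}
\end{enumerate}
\end{theorem}

\subsection{Tools}

When $\beta=2$, a \emph{particle} is an eigenvalue and $m$ is area measure. When $\beta=1$, a particle is a real eigenvalue or a conjugate pair, recorded by its member in the upper half-plane. In that case $m$ is length on $\R$ plus the measure on the upper half-plane with density $2e^{2y^2}\erfc(\sqrt2y)$, where $y=\Im z$. This density is comparable to $1/(1+y)$. Let $\Pi:=\sum_jm^{\otimes j}/j!$. On configurations with $n$ eigenvalues, the law of $\mu$ is \cite{E,Gi}
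\begin{equation}\label{eq:density}
Z_n^{-1}e^{-\beta H(\mu)/2}\,d\Pi(\mu),\qquad H(\mu):=\sum_i|\lambda_i|^2-\sum_{i\ne j}\log|\lambda_i-\lambda_j|.
\end{equation}
Here $Z_n=\pi^n\prod_{j<n}j!$ for $\beta=2$, and $Z_n=2^{n(n+1)/4}\prod_{j\le n}\Gamma(j/2)$ for $\beta=1$. In both cases $Z_n/Z_{n-1}=n^{O(1)}(n/e)^{\beta n/2}$. The first assertion of (G4) is due to Rider \cite{R} and to Rider and Sinclair \cite{RS}. We will use the function
\[ v_0(z):=|z|^2-n+n\log n-V(z), \]
which vanishes on $D$ and is positive elsewhere.

\begin{lemma}\label{lem:sup}
With high probability, $\sup_\C|U|\ll\ell$.
\end{lemma}

\begin{proof}
Let $P$ be the characteristic polynomial and $u:=\log|P|^2-V$, so that $U=u*\varphi+O(1)$. We may assume that the spectrum lies in $B(0,2\sqrt n)$. Expanding the determinant gives $\E|P(z)|^2=n!\sum_{j\le n}|z|^{2j}/j!$, and hence $\E e^{u(z)}\le3n$. So $\int_{B(0,3\sqrt n)}e^u\le n^3$ with high probability. Since $\log|P|$ is subharmonic, this implies $u\le C\ell$ for $|z|\le2\sqrt n$. The maximum principle extends the bound to $\C$, because $u(\infty)=0$.

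For the lower bound we remove one particle, as in the Lagrange interpolation method of \cite{A}. Let $P_\lambda$ be $P$ with the one or two linear factors of the particle $\lambda$ deleted. Put $\alpha_\lambda=1/2$ for a real eigenvalue of a real matrix, and $\alpha_\lambda=1$ otherwise. By \eqref{eq:density} and the value of $Z_n/Z_{n-1}$,
\[ \E\sum_{|\lambda|\le2\sqrt n}\Bigl(\frac{e^{|\lambda|^2}(n/e)^n}{|P_\lambda(\lambda)|^2}\Bigr)^{\alpha_\lambda}\le n^{O(1)}. \]
As $v_0\ge0$, with high probability $\log|P_\lambda(\lambda)|^2\ge V(\lambda)-O(\ell)$ for every $\lambda$. By subharmonicity, the mean of the nonnegative function $C\ell-u$ over $B(\lambda,2/\ell)$ is then $O(\ell)$. Hence $U\ge-O(\ell)$ on the support of $\mu_\varphi$. Off this support $U$ is superharmonic, and $U(\infty)=0$, so the bound holds everywhere.
\end{proof}

Testing $\Delta U=4\pi(\mu_\varphi-\sigma)$ against a radial cutoff of width $\sqrt\ell$ now gives the first bound in (G5). Testing it against a cutoff with bounded Dirichlet integral gives
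\begin{equation}\label{eq:count}
\mu(B(x,t))\ll t^2+e(x,2t)^{1/2}\qquad(t\ge2).
\end{equation}

Fix $x\in\mathcal N$ and $\ell^{0.3}\le R\le\ell$. Let $K$ be the closure of $B(x,R)$, together with its mirror image if $\beta=1$. Let $K_1$ and $K_2$ be the closed $1$- and $2$-neighborhoods of $K$. Write
\[ \mu=\muout+\mu_0+\muin, \]
where $\muout$ is the part of $\mu$ outside $K$. The measure $\mu_0$ is zero unless $\beta=1$ and $\mu(K)$ is odd, in which case it is the unit mass at the leftmost real eigenvalue in $K$. Let $k$ be the mass of $\muin$; it is even if $\beta=1$. Put $W:=|z|^2-2\log|\cdot|*\muout$. For a configuration $\zeta=\sum\delta_{z_i}$ and a measure $\nu$, define
\begin{gather*}
H_W(\zeta):=\sum_iW(z_i)-\sum_{i\ne j}\log|z_i-z_j|,\\
\mathcal E(\nu):=-\iint\log|z-z'|\,d\nu(z)\,d\nu(z'),\qquad I(\nu):=\mathcal E(\nu)+\int W\,d\nu.
\end{gather*}

\begin{lemma}[Resampling]\label{lem:resample}
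Let $\mathcal A$ be an event on which $\mu(K_2)\ll R^2$, and let $t\in\R$. For each $\omega=\muout+\mu_0$ that occurs on $\mathcal A$, let $\nu_\omega$ be a measure of mass $k$ on $K_1$, symmetric under conjugation if $\beta=1$. Suppose that $H_W(\muin)\ge I(\nu_\omega)+t$ on $\mathcal A$. Let $\mathcal A'$ be an event containing $\omega+\zeta$ for all such $\omega$ and all configurations $\zeta$ of $k$ eigenvalues in the support of $\nu_\omega*\varphi$. Then
\[ \Prob(\mathcal A)\le\exp\bigl(-\beta t/2+O(R^2\log\ell)\bigr)\,\Prob(\mathcal A'). \]
\end{lemma}

\begin{proof}
Fix $\omega$. We compare the integral of $e^{-\beta H/2}\,d\Pi$ over the values of $\muin$ allowed by $\mathcal A$ with its integral over the configurations $\zeta$ in the statement. The comparison is trivial if $k=0$.

The interaction of $\muin$ with $\mu_0$ is at least $-O(k\log\ell)$. So on $\mathcal A$,
\[ H(\mu)\ge H(\omega)+I(\nu_\omega)+t-O(k\log\ell). \]
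Let $\nu':=\nu_\omega*\varphi$. Since $-\log|\cdot|$ is superharmonic, $I(\nu')\le I(\nu_\omega)+k$. Form $\zeta$ from $j:=\beta k/2$ independent points with law $\nu'/k$, together with their conjugates if $\beta=1$. If $z,z'$ are independent with this law, then
\[ \E H_W(\zeta)-I(\nu')=\begin{cases}k\,\E\log|z-z'|,&\beta=2,\\ k\,\E\log\bigl(|z-z'||\bar z-z'|/|z-\bar z|\bigr),&\beta=1.\end{cases} \]
Both expressions are at most $O(k\log\ell)$. For the second, the ratio is $O(R)$ when $|\Im x|>2R$. Otherwise all the distances are $O(R)$, and we use that $z$ has density $O(\ell^2)$. This density bound also shows that the expected interaction of $\zeta$ with $\mu_0$ is at most $O(k\log\ell)$.

Let $m_*$ be the least planar density of $m$ on $K_2$. By Jensen's inequality, the integral over $\zeta$ is at least
\[ \frac{m_*^j}{j!}\exp\Bigl(-\frac\beta2\bigl(H(\omega)+I(\nu_\omega)\bigr)-O(k\log\ell)\Bigr). \]
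If $\beta=2$ or $|\Im x|>2R$, the possible values of $\muin$ have $\Pi$-measure at most $(CR^2m_*)^j$. Otherwise they have measure at most $(CR^2)^k$, and $m_*\gg1/R$. In either case the first integral is at most $\exp(-\beta t/2+O(R^2\log\ell))$ times the second.

Now integrate over $\omega$. A configuration with $O(R^2)$ points in $K_2$ can be written as $\omega+\zeta$ in at most $2^{O(R^2)}$ ways, and the lemma follows.
\end{proof}

Let $\nu$ be the unique minimizer of $I$ among measures of mass $k$ on $K_1$ \cite[Theorem I.1.3]{ST}. By uniqueness it is symmetric if $\beta=1$. Put
\[ g:=2\log|\cdot|*(\muin*\varphi-\nu),\qquad U_0:=2\log|\cdot|*\mu_0*\varphi. \]
On $B(x,R)$, both $U_0$ and its Dirichlet integral are $O(\log\ell)$.

\begin{lemma}\label{lem:eq}
For some constant $c>0$,
\begin{equation}\label{eq:excess}
\frac1{8\pi}\int_\C|\nabla g|^2+\sum_{\lambda\ne\lambda'}\log_+\frac c{\ell|\lambda-\lambda'|}\le H_W(\muin)-I(\nu)+O(k\log\ell),
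\end{equation}
where the sum is over pairs of points of $\muin$. On $B(x,R-1)$ there is a continuous function $w=g-U+U_0+\mathrm{const}$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Delta w=4\pi(\sigma-\nu)$, and $|w|$ is subharmonic.
\item If $B(y,2t)\subset D\cap B(x,R-1)$ and, for some constant $c'$, the mean of $|w-c'|$ over $B(y,2t)$ is less than $t^2/16$, then $w(y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the variational conditions in \cite[Theorem I.1.3]{ST}, the constant in $v:=W-2\log|\cdot|*\nu-\mathrm{const}$ can be chosen so that $v\ge0$ quasi-everywhere on $K_1$ and $v\le0$ on the support of $\nu$. (If $k=0$, take $v=W-\min_{K_1}W$.) For any $\nu'$ of mass $k$ on $K_1$ with $I(\nu')<\infty$,
\begin{equation}\label{eq:pyth}
I(\nu')-I(\nu)=\mathcal E(\nu'-\nu)+\int v\,d(\nu'-\nu),
\end{equation}
and the last integral is nonnegative. Take $\nu'=\muin*\varphi$, for which $\mathcal E(\nu'-\nu)=\frac1{8\pi}\int|\nabla g|^2$. Then \eqref{eq:excess} follows from $W*\varphi\le W+1$ and
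\[ -(\log|\cdot|*\varphi*\varphi)(z)\le\min\{-\log|z|,\log(\ell/c)\}. \]

In $B(x,R)$ the function $v$ is a smooth function plus a superharmonic one, so it is the limit of its means over small disks. Hence $v\ge0$ at every point there, with equality on the support of $\nu$. By the continuity principle \cite[Theorem 3.1.3]{Ra}, $v$ is continuous in $B(x,R)$.

Set $w:=v-v_0$. It has the stated form and the stated Laplacian. Where $w>0$ we have $v>0$, so $\nu=0$ and $\Delta w=4\pi\sigma\ge0$. Where $w<0$ we have $v_0>0$, so $\sigma=0$ and $\Delta w\le0$. This proves (i).

In $D$ we have $w\ge0$ and $\Delta w\le4$. Suppose $w(y)>0$. The function $w(z)-|z-y|^2$ is harmonic on $\{w>0\}\cap B(y,t)$ and nonpositive where $w=0$. So $w(z)\ge w(y)+t^2$ for some $z\in\partial B(y,t)$. The mean of $w$ over $B(z,t)$ is at least $w(z)$, and its mean over $B(y,t)$ is at most $w(y)+t^2/2$. These two means differ by at least $t^2/2$, which contradicts the hypothesis of (ii).
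\end{proof}

\subsection{Proof of Theorem \ref{thm:gin}}

Apply Lemma \ref{lem:resample} with $\nu_\omega=\nu$ and with $\mathcal A'$ the whole space, and take a union bound over $x\in\mathcal N$. If $\beta=2$, we can use $t=\ell+O(R^2\log\ell)$. The same $t$ works if $\beta=1$ and $|\Im x|\le2R$, because there are only $O(\ell\sqrt n)$ such points. For the other points in the real case we need $t=2\ell+O(R^2\log\ell)$, but then $B(x,R)$ carries at most half of $\int|\nabla g|^2$, by symmetry. By \eqref{eq:excess}, for each of the three radii used below, with high probability
\begin{equation}\label{eq:g}
\int_{B(x,R)}|\nabla g|^2\le8\pi\ell+O(R^2\log\ell)\quad\text{for all $x\in\mathcal N$ with }\mu(K_2)\ll R^2.
\end{equation}
For the same points, the sum in \eqref{eq:excess} is $O(\ell+R^2\log\ell)$.

\medskip\noindent\emph{Proof of \textup{(G1)}.} Take $R=\ell^{0.8}$ and $|x|\le\sqrt n+1$. The first bound in (G5) shows that \eqref{eq:g} applies. Use Lemma \ref{lem:sup} for $U$, and use the Poincar\'e inequality along a chain of $O(\log R)$ disks for $g$. This gives a constant $c'$ such that $|w-c'|$ has mean $O(\ell)$ over every disk of radius at least $1$ in $B(x,R-1)$.

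By Lemma \ref{lem:eq}(ii), $w(y)=0$ for all $y\in B(x,R/2)$ with $|y|\le\sqrt n-C\sqrt\ell$. Hence $c'=O(\ell)$, and $|w|\ll\ell$ on $B(x,R/2)$ by subharmonicity. Let $x'$ be the point at distance $h$ from $x$ in the direction of the origin, or $x'=x$ if $|x|\le\sqrt n/2$. Then $w$ vanishes on one half of $B(x',R/4)$. The maximum principle on the other half gives $|w(z)|\ll\ell|z-x'|/R$. Thus $|w|\ll\ell^{0.8}$ on $B(x,8h)$. The Caccioppoli inequality for the subharmonic function $|w|$ yields $\int_{B(x,4h)}|\nabla w|^2\ll\ell^{1.6}$. With \eqref{eq:g}, this proves (G1).

\medskip\noindent\emph{Proof of \textup{(G2)} and \textup{(G5)}.} The second bound in (G5) follows from (G1), \eqref{eq:count}, and the bound on the spectral radius. Take $R=\ell^{0.47}$. By (G1) and \eqref{eq:count}, the estimate \eqref{eq:g} applies whenever $|x|\le\sqrt n+h$, and the sum in \eqref{eq:excess} is then $O(\ell)$. If a disk of radius $e^{-t}$ contains $N\ge2$ eigenvalues, it follows that $(N-1)(N-2)(t-O(\log\ell))\ll\ell$. This completes (G5).

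Now let $|x|\le\sqrt n-\ell/3$. By (G1), \eqref{eq:g}, and the Poincar\'e inequality, the mean oscillation of $w$ over $B(x,R-1)$ is $O(\ell^{0.81})=o(R^2)$. Lemma \ref{lem:eq} gives
\begin{equation}\label{eq:flat}
v=w=0\quad\text{and}\quad\nu=\sigma\qquad\text{on }B(x,R/2).
\end{equation}
There $\nabla U=\nabla g+\nabla U_0$, and (G2) follows for this $R$. Repeat the argument with $R=\ell^{0.3}$, using the bound just proved in place of (G1). The mean oscillation is now $O(\sqrt\ell)=o(R^2)$, so \eqref{eq:flat} and (G2) hold for this radius too.

\medskip\noindent\emph{Proof of \textup{(G3)}.} Keep $R=\ell^{0.3}$, and define $\rho$ by $\rho^4/4=\ell-\ell^{0.62}$. Then $\rho=r_n-O(\ell^{-0.13})$. Choose at least $n/\ell^3$ bulk locations $x_j$ with $\Im x_j\ge\ell$ and mutual distances at least $\ell$. Let $\mathcal A$ be the event that every disk $B_j:=B(x_j,\rho-1/\ell)$ contains an eigenvalue, and that \eqref{eq:flat} and $\mu(K_2)\ll R^2$ hold at every $x_j$. It suffices to show that $\Prob(\mathcal A)\to0$.

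Fix $j$ and take $x=x_j$. Form $\nu_\omega$ from $\nu$ by spreading the mass of $B(x_j,\rho)$ uniformly over its boundary circle. If $\beta=1$, do the same in the mirror disk. By \eqref{eq:pyth} and \eqref{eq:flat},
\[ I(\nu_\omega)-I(\nu)=\frac2\beta\cdot\frac1{8\pi}\int_{B(0,\rho)}4|z|^2=\frac2\beta\cdot\frac{\rho^4}4. \]
Also $H_W(\muin)\ge I(\nu)-O(R^2\log\ell)$, by \eqref{eq:excess}. Let $\mathcal A_j'$ be the event that $B_j$ is the only one of our disks that is empty. Lemma \ref{lem:resample} gives
\[ \Prob(\mathcal A)\le n\exp\bigl(-\ell^{0.62}+O(\ell^{0.6}\log\ell)\bigr)\Prob(\mathcal A_j'). \]
The events $\mathcal A'_j$ are disjoint, so one of them has probability at most $\ell^3/n$. Hence $\Prob(\mathcal A)\to0$.

\medskip\noindent\emph{Proof of \textup{(G4)}.} It remains to prove the separation. Consider the annulus
\[ 0.44\sqrt\ell\le|z|-\sqrt n\le\sqrt\ell. \]
On it, Chernoff's bound gives $e^{-|z|^2}\sum_{j\le n}|z|^{2j}/j!\le e^{-v_0(z)}\le n^{-0.38}$. For $\beta=2$, the determinantal formula bounds the two-point intensity there by $n^{-0.76}$.

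For $\beta=1$, the one- and two-point intensities of the non-real eigenvalues are Pfaffians \cite{BS,SW}. Their entries are indexed by the points and their conjugates, and the entry for $\zeta,\zeta'$ is at most a constant times
\[ \frac{|\zeta-\zeta'|\,e^{-(|\zeta|^2+|\zeta'|^2)/2}}{(1+|\Im\zeta|)^{1/2}(1+|\Im\zeta'|)^{1/2}}\sum_{j\le n-2}\frac{|\zeta\zeta'|^j}{j!}. \]
For points of the annulus within $3\ell$ of each other, this is $O(\ell n^{-0.38})$. The real eigenvalues in the annulus have intensity $O(e^{-v_0/2})$ \cite{EKS}. So with high probability no eigenvalue in the annulus is within $3\ell$ of $\R$. In both ensembles, the expected number of the remaining close pairs is at most $n^{1/2-0.76+o(1)}=o(1)$.\qed

\section{Proof of Theorem \ref{thm:local} for iid matrices}\label{sec:comp}

For $\theta\in[0,1]$, let $X^\theta$ be the iid matrix whose atom variable is a copy of $\xi$ with probability $\theta$ and a standard Gaussian in $\F$ otherwise. These matrices satisfy Assumption \ref{assump} with uniformly bounded moments. Derivatives of functions on $\F^{n\times n}$ are taken in real coordinates.

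\subsection{A comparison principle}

\begin{theorem}\label{thm:contig}
Put $\omega:=n^{-0.46}$. Let $F=F_n:\F^{n\times n}\to[0,1]$ be smooth, with partial derivatives of orders $1,\dots,10$ bounded by $n^{O(1)}$. Assume that $F$ is invariant under orthogonal conjugation if $\F=\R$, and under unitary conjugation if $\F=\C$. Assume also that with overwhelming probability, uniformly in $\theta$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item the partial derivatives of order $j\le10$ are $O(\omega^j)$ at every matrix obtained from $X^\theta$ by replacing at most four entries with numbers of modulus at most $n^{0.01}$;
\item $|\partial_t^2F(tX^\theta)|\le n^{3/2}$ at $t=1$.
\end{enumerate}
If $\E F(X^0)\to0$, then $\E F(X^1)\to0$.
\end{theorem}

\begin{proof}
Write $X=X^\theta$ and $q(\theta):=\E F(X)$. All estimates below are uniform in $\theta$. The exceptional events, including the event that an entry exceeds $n^{0.01}$, contribute less than any power of $n$, and we omit them. The \emph{coordinate matrices} are the matrix units $e_{ab}$, together with $\sqrt{-1}\,e_{ab}$ in the complex case. Define
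\[ \mathcal D_j(E_1,\dots,E_j):=\E\bigl[D^jF(X)(E_1,\dots,E_j)\bigr],\qquad\mathcal P(E):=\mathcal D_4(E,E,E,E). \]

The derivative $q'$ is the sum, over all entries, of the change in $\E F$ when that entry is switched from a Gaussian $\xi'$ to $\xi$. Expand to fourth order about the value $0$ of the entry. The terms of order at most two cancel. In the third and fourth order coefficients, moving the base point back to $X$ costs $O(\omega^5)$, since $\E x_{ab}=0$. The diagonal entries contribute $O(n\omega^3)=o(1)$, and the remainders contribute $O(n^2\omega^5)=o(1)$. By permutation symmetry,
\begin{equation}\label{eq:qprime}
|q'|\ll n^2\max|\mathcal D_3|+n^2\bigl|\E\mathcal P(\xi e_{12})-\E\mathcal P(\xi'e_{12})\bigr|+o(1),
\end{equation}
where the maximum is over coordinate matrices of the entry $(1,2)$.

We will use approximate Gaussian integration by parts. If $x_\alpha$ is a real coordinate of $X$ and $T$ is a derivative of $F$ of order $j\le7$, then Taylor's formula gives
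\begin{equation}\label{eq:stein}
\E[x_\alpha T]=\frac1\beta\E[\partial_\alpha T]+\frac12\sum_{\gamma,\gamma'}\E[x_\alpha x_\gamma x_{\gamma'}]\,\E[\partial_\gamma\partial_{\gamma'}T]+O(\omega^{j+3}).
\end{equation}
Here $\gamma,\gamma'$ run over the coordinates of the same entry as $\alpha$. If we stop after the first term, the remainder is an integral of second derivatives of $T$ in that entry, and it is linear in $T$. In this form the identity can be applied to several different entries in succession.

\medskip\noindent\emph{Step 1: approximate invariance.} Let $A\in\F^{n\times n}$ satisfy $A^*=-A$. Suppose that $A,E_1,\dots,E_j$ have $O(1)$ nonzero entries, all bounded, and put $E_i(t):=e^{tA}E_ie^{-tA}$. Differentiating the invariance of $F$ gives
\begin{equation}\label{eq:ward}
\frac d{dt}\mathcal D_j\bigl(E_1(t),\dots,E_j(t)\bigr)=-\E\bigl[D^{j+1}F(X)\bigl(AX-XA,E_1(t),\dots,E_j(t)\bigr)\bigr].
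\end{equation}
In real coordinates, the map $X\mapsto AX-XA$ is antisymmetric and has $O(n)$ nonzero coefficients. Apply \eqref{eq:stein} to each term on the right side of \eqref{eq:ward}. The leading terms cancel, because second derivatives are symmetric. So for $j\le6$ and bounded $t$,
\begin{equation}\label{eq:inv}
\mathcal D_j\bigl(E_1(t),\dots,E_j(t)\bigr)=\mathcal D_j(E_1,\dots,E_j)+O(n\omega^{j+3}).
\end{equation}

\medskip\noindent\emph{Step 2: the third order term.} Take six coordinate matrices, and suppose that some index $b$ occurs an odd number of times among their row and column indices. Let $b'$ be an index that does not occur. Rotation by $\pi$ in the $(b,b')$-plane changes the sign of $\mathcal D_6$. By \eqref{eq:inv}, this value of $\mathcal D_6$ is $O(n\omega^9)$.

Now let $E_1,E_2,E_3$ be coordinate matrices of the entry $(1,2)$. Rotation by $\pi$ in the $(1,3)$-plane changes the sign of $\mathcal D_3$. Along this rotation, expand \eqref{eq:ward} using both terms of \eqref{eq:stein}. Up to an error $O(n\omega^7)$, we get a combination of $O(n)$ values of $\mathcal D_6$ with bounded coefficients. In each of them, three arguments belong to the entries $(1,2)$ or $(3,2)$. The other three have their indices in $\{1,3,c\}$ for some $c$, and each $c$ accounts for $O(1)$ terms. If $c\ne2$, the index $2$ occurs exactly three times. Therefore
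\begin{equation}\label{eq:third}
\mathcal D_3(E_1,E_2,E_3)\ll n^2\omega^9+\omega^6+n\omega^7=o(n^{-2}).
\end{equation}

\medskip\noindent\emph{Step 3: the fourth order term.} Let $a,b,c,d$ be distinct. Let $u,v\in\F^n$ be supported on $\{a,c\}$ and $\{b,d\}$, respectively. Conjugating separately in these two planes, we obtain from \eqref{eq:inv} and homogeneity that
\begin{equation}\label{eq:rank1}
\mathcal P(uv^{\mathsf T})=|u|^4|v|^4\bigl(\mathcal P(e_{12})+o(n^{-2})\bigr),
\end{equation}
uniformly in $u,v$. In particular, the middle term in \eqref{eq:qprime} is $O(n^2|\mathcal P(e_{12})|)+o(1)$.

Let $\partial_{ab},\bar\partial_{ab}$ be the Wirtinger derivatives in $x_{ab}$. In the real case, let both denote the ordinary derivative. By permutation symmetry, the numbers
\[ p_1:=\E[\partial_{ab}\bar\partial_{ab}\partial_{cd}\bar\partial_{cd}F],\qquad p_2:=\E[\partial_{ab}\bar\partial_{ad}\partial_{cd}\bar\partial_{cb}F] \]
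do not depend on the choice of distinct indices. The error in \eqref{eq:rank1} is a polynomial of bounded degree in boundedly many variables, so its coefficients are $o(n^{-2})$. Comparing the coefficients of $|u_a|^2|u_c|^2|v_b|^2|v_d|^2$ gives
\begin{equation}\label{eq:split}
\mathcal P(e_{12})=o(n^{-2})+\begin{cases}3p_1+6p_2,&\beta=1,\\12p_1+12p_2,&\beta=2.\end{cases}
\end{equation}

To bound $p_1$, write
\[ \partial_t^2F(tX)\big|_{t=1}=\sum_{a,b,c,d}D^2F(X)(x_{ab}e_{ab},x_{cd}e_{cd}). \]
If $(a,b)\ne(c,d)$, integration by parts in both entries shows that the summand has expectation $\beta^2\E[\partial_{ab}\bar\partial_{ab}\partial_{cd}\bar\partial_{cd}F]+O(\omega^5)$. Only $O(n^3)$ of these terms have a repeated index. The $n^2$ terms with $(a,b)=(c,d)$ have expectation $O(\omega^2)$. By (b),
\begin{equation}\label{eq:p1}
n^4|p_1|\ll n^{3/2}+n^4\omega^5+n^3\omega^4+n^2\omega^2=o(n^2).
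\end{equation}

To bound $p_2$, introduce the real random variable
\[ Q:=\frac1{n^2}\sum_{a,b,c,d\text{ distinct}}\bar x_{ab}\,x_{ad}\,\bar x_{cd}\,x_{cb}. \]
Integration by parts in four entries gives $\E[F\bar x_{ab}x_{ad}\bar x_{cd}x_{cb}]=p_2+O(\omega^5)$. Hence $n^2|p_2|\ll|\E[FQ]|+o(1)$. Combining this with \eqref{eq:qprime} and \eqref{eq:third}--\eqref{eq:p1}, we obtain
\begin{equation}\label{eq:ode}
|q'(\theta)|\ll|\E[F(X)Q]|+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} Fix an integer $N\ge1$. The terms of $\E Q^{2N}$ are indexed by $2N$ four-cycles in the complete bipartite graph of rows and columns. A term vanishes unless each edge that it uses lies on at least two of the cycles. The same is then true of each vertex, so there are at most $4N$ vertices. Terms with fewer vertices contribute $O_N(1/n)$.

If there are exactly $4N$ vertices, each lies on exactly two cycles. Two cycles that share a vertex then share both edges at that vertex, and so they coincide. Thus the cycles are paired, and each pair has expectation of modulus at most one. Counting pairings and parametrizations gives
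\[ \E Q^{2N}\le4^N(2N-1)!!+O_N(1/n). \]
Since $0\le F\le1$, H\"older's inequality and \eqref{eq:ode} give, for large $n$,
\[ |q'|\le C\sqrt N\,(q+\delta_n)^{1-1/(2N)}, \]
where $0<\delta_n\to0$ and $C$ does not depend on $N$. So $(q+\delta_n)^{1/(2N)}$ has derivative at most $C/\sqrt N$. As $q(0)\to0$, we conclude that $\limsup_nq(1)\le(C/\sqrt N)^{2N}$. Now let $N\to\infty$.
\end{proof}

\subsection{Comparison of local statistics}

Let $\tau$ be the constant of Theorem \ref{thm:locallaw} below. A \emph{local statistic} is a random variable
\[ Y=\pm\mu_\varphi(B)-t\qquad\text{or}\qquad Y=\int_B|\nabla U|^2-t, \]
where $|t|\le\ell^2$ and $B\subset B(0,(1+\tau/2)\sqrt n)$ is a deterministic Borel set of diameter at most $2\ell$.

\begin{lemma}\label{lem:transfer}
Let $M$ be the maximum of $n^{O(1)}$ local statistics. If $M\le0$ with high probability for the Ginibre matrix $X^0$, then $M\le1/2$ with high probability for $X_n$. If $M\ge0$ with high probability for $X^0$, then $M\ge-1/2$ with high probability for $X_n$.
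\end{lemma}

\begin{proof}
For $y\ge0$, put
\[ L_y(z):=\log\det\bigl((X-z)^*(X-z)+y^2\bigr), \]
and let $\eta:=n^{-0.51}$. Since $L_0=2\log|\cdot|*\mu$,
\[ \mu_\varphi(B)=\frac1{4\pi}\int\Delta(\mathbf 1_B*\varphi)\,L_0,\qquad\nabla U=(\nabla\varphi)*L_0-\nabla V. \]
Let $Y^\eta$ be the statistic obtained from $Y$ by writing $L_\eta$ for $L_0$ in these formulas. Fix a smooth $\chi:\C\to[0,1]$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. With $\delta\le0.01$ as in Lemma \ref{lem:reg}, define
\[ Z_x:=n^\delta\int\chi(\cdot-x)\,(L_\eta-L_{\eta/2}),\qquad x\in\Z^2,\quad|x|\le(1+3\tau/4)\sqrt n. \]
Let $(Y_j)$ be a family of $n^{O(1)}$ statistics of the form $Y^\eta$ or $Z_x$. Take a smooth $\psi:\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For a constant $y_0$, put
\[ F:=\psi\Bigl(\sum_j\exp\bigl(\ell^2(Y_j-y_0)\bigr)\Bigr). \]
Then $F=1$ if $\max_jY_j\ge y_0$, and $F=0$ if $\max_jY_j\le y_0-1/10$. We check that $F$, and hence $1-F$, satisfies the hypotheses of Theorem \ref{thm:contig}.

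Invariance under conjugation is clear. If a derivative of $F$ is nonzero at some matrix, then the sum inside $\psi$ is at most $1$ there. In particular, all the Dirichlet integrals in the family are $O(\ell^2)$ there. A derivative of $L_y(z)$ of order $j$ is a sum of $O_j(1)$ products of $j$ entries of the resolvent $\mathcal R_y(z)$ defined in the appendix. These entries are always at most $1/y$, which gives the polynomial bounds. With overwhelming probability they are $O(n^{-0.48})$, by \eqref{eq:ll}. By the resolvent expansion, this remains true after four entries of the matrix are changed by $O(n^{0.01})$. The chain rule then bounds the derivatives of $F$ of order $j$ by $(\ell^{O(1)}n^{\delta-0.48})^j\ll\omega^j$. This proves (a).

For (b), note that replacing $X$ by $tX$ turns $L_y(z)$ into $2n\log t+L_{y/t}(z/t)$. Each $Y^\eta$ is built from integrals $\int\vartheta L_\eta$, where $\vartheta$ has integral zero, support of diameter $O(\ell)$, and $C^2$ norm $\ell^{O(1)}$. At $tX$, such an integral equals
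\[ \int\vartheta(z)V(z/t)\,d^2z+\int t^2\vartheta(tz)\,(L_{\eta/t}-V)(z)\,d^2z. \]
At $t=1$, the first derivative of this expression is at most $n^{1/2+o(1)}$ in size, and the second is at most $n^{1+o(1)}$. For the first integral this holds because $\nabla^2V$ is bounded and $z\cdot\nabla V=2\min\{|z|^2,n\}$ varies by $O(\ell\sqrt n)$ on the support of $\vartheta$. For the second integral it follows from \eqref{eq:ll}, since $y\partial_yL_y=2b_y$ and $0\le(y\partial_y)^2L_y\le4b_y$. The same bounds hold for $n^{-\delta}Z_x$, where the terms $2n\log t$ and $V$ cancel in the difference. So $|\partial_t^2F|\le n^{1+2\delta+o(1)}$, which proves (b).

Theorem \ref{thm:contig} now transfers constant upper and lower bounds on $\max_jY_j$ from $X^0$ to $X_n$, with a loss of $1/10$. By Lemma \ref{lem:reg}, $\max_xZ_x\le1$ with high probability for $X^0$. So $\max_xZ_x\le2$ with high probability for both matrices. Lemma \ref{lem:remove} then shows that, for both matrices, writing $L_\eta$ for $L_0$ changes all the quantities $\mu_\varphi(B)$ and $(\int_B|\nabla U|^2)^{1/2}$ by $O(n^{-\delta/2})$. A second application of the transfer, to the family $(Y^\eta)$, proves the lemma.
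\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Apply Lemma \ref{lem:transfer} to the Dirichlet integrals in (G1) and (G2). Each disk in (P1) and (P2) lies in one of the corresponding disks centered in $\mathcal N$, so (P1) and (P2) follow. For (P3), use (G3) and the statistics $-\mu_\varphi(B(\gamma_i,r_n-\frac12\ell^{-1/8}))$ with $i$ bulk.

For (P4), the spectrum of $X_n$ lies in $B(0,(1+\tau/4)\sqrt n)$ with high probability \cite[Theorem 2.1]{OW}. Let
\[ M(c):=\max_x\mu_\varphi\bigl(B(x,\ell)\cap\{|z|\ge\sqrt n+c\sqrt\ell\}\bigr), \]
where $x$ runs over $\Z^2\cap B(0,(1+\tau/3)\sqrt n)$. By (G4), with high probability the Ginibre matrix has
\[ M(\tfrac12+\tfrac\eps2)=0,\qquad M(\tfrac12-\tfrac\eps2)\ge1,\qquad M(0.445)\le1. \]
By Lemma \ref{lem:transfer}, these hold for $X_n$ up to errors of $1/2$. This implies (P4).
\end{proof}

\appendix

\section{Local law and small singular values}

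Let $s_1(z)\le\dots\le s_n(z)$ be the singular values of $X-z$. For $y>0$, define
\[ \mathcal R_y(z):=\begin{pmatrix}-\sqrt{-1}\,y&X-z\\(X-z)^*&-\sqrt{-1}\,y\end{pmatrix}^{-1},\qquad b_y(z):=\sum_i\frac{y^2}{s_i(z)^2+y^2}. \]
Then $b_y=\frac y2\Im\tr\mathcal R_y$. Let $m^\zeta$ be the Stieltjes transform of the symmetrized limiting singular value distribution $\nu^\zeta$ of $X/\sqrt n-\zeta$. It is uniformly bounded, and $\int\log|x|\,d\nu^\zeta(x)=\int\log|\zeta-z|\,d\mud(z)$; see \cite{BC}. We use the local law in the form recorded in \cite[Theorem 3.1]{CEX}, rescaled to our units; see also \cite{AEK,BYY}.

\begin{theorem}[Local law]\label{thm:locallaw}
There is $\tau\in(0,1)$ such that the following holds for every iid matrix $X$ satisfying Assumption \ref{assump} and every fixed $\eps>0$. For each $|z|\le(1+\tau)\sqrt n$ and $y>0$, with overwhelming probability,
\[ \max_{a,b}|\mathcal R_y(z)_{ab}|\le n^\eps\Bigl(\frac1{\sqrt n}+\frac1{ny}\Bigr),\qquad\Bigl|\tr\mathcal R_y(z)-2\sqrt n\,m^{z/\sqrt n}\Bigl(\frac{\sqrt{-1}\,y}{\sqrt n}\Bigr)\Bigr|\le\frac{n^\eps}y. \]
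The probability bounds are uniform in $z$ and $y$, and they depend on $\xi$ only through bounds on its moments.
\end{theorem}

A net argument makes these bounds simultaneous for all such $z$ and all $y\in[n^{-1},n^{10}]$. Integrate $\partial_yL_y=\Im\tr\mathcal R_y$ down from $y=n^{10}$, where $L_y=2n\log y+o(1)$. We obtain that with overwhelming probability, for all $|z|\le(1+\tau)\sqrt n$ and $y\in\{\eta,\eta/2\}$,
\begin{equation}\label{eq:ll}
\max_{a,b}|\mathcal R_y(z)_{ab}|\le n^{-0.48},\qquad b_y(z)\le n^{o(1)},\qquad|L_y(z)-V(z)|\le n^{o(1)}.
\end{equation}
We also have the elementary inequalities
\begin{equation}\label{eq:elem}
\tfrac34b_\eta\le L_\eta-L_{\eta/2}\le3b_\eta,\qquad0\le L_\eta-L_0\ll b_\eta\bigl(1+\log_+(1/s_1)\bigr).
\end{equation}
In the next two lemmas, $x$ runs over the points of $\Z^2$ with $|x|\le(1+3\tau/4)\sqrt n$.

\begin{lemma}\label{lem:reg}
There is $\delta\in(0,0.01]$ such that, for real and complex Ginibre matrices, $\max_x\int_{B(x,2)}(L_\eta-L_{\eta/2})\le n^{-\delta}$ with high probability.
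\end{lemma}

\begin{proof}
We adapt the recursion used in \cite{BD} for eigenvector overlaps. Condition on the eigenvalues, assume (G5), and let $T$ be the Schur form of $X$ over $\F$. Its entries above the diagonal blocks are independent standard Gaussians, independent of those blocks. In the real case, a pair $\lambda,\bar\lambda$ corresponds to a $2\times2$ block with squared Hilbert--Schmidt norm $2|\lambda|^2+\kappa^2$. The variables $\kappa>0$ are independent, with densities proportional to $\kappa e^{-\kappa^2/2}(\kappa^2+4(\Im\lambda)^2)^{-1/2}$ \cite{E}. Their moments are therefore uniformly bounded.

Fix $z$ outside the spectrum, and put $a_\lambda:=|\lambda-z|^{-2}$. For a diagonal block $T_{jj}$, the quantity $h_j:=\|(T_{jj}-z)^{-1}\|_{\mathrm{HS}}^2$ equals $a_\lambda$ or $a_\lambda+a_{\bar\lambda}+\kappa^2a_\lambda a_{\bar\lambda}$, according to the size of the block.

Take an independent standard Gaussian vector $\zeta\in\F^n$, and solve $(T-z)u=\zeta$ one block at a time, starting from the bottom. Put $S_j:=1+\sum_{i\ge j}|u_i|^2$. Given the later blocks, the coordinates of $\zeta_j-\sum_{i>j}T_{ji}u_i$ are independent centered Gaussians with mean square modulus $S_{j+1}$. Hence $S_j=S_{j+1}(1+\Xi_j)$, where, given also $T_{jj}$, the variable $\Xi_j$ has mean $h_j$ and $k$th moment $O_k(h_j^k)$.

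Fix an integer $N$. After averaging over $\kappa$, the conditional mean of $(1+\Xi_j)^N$ is at most a polynomial of degree at most $N$ in each of the variables $a_\lambda$ of the block. Its constant term is $1$, its linear coefficients are $N$, and its other coefficients are $O_N(1)$. Multiplying these bounds and using Jensen's inequality in $\zeta$, we get
\begin{equation}\label{eq:mom}
\E\bigl[\|(X-z)^{-1}\|_{\mathrm{HS}}^{2N}\,\big|\,\mu\bigr]\le\exp\Bigl(N\sum_\lambda\log(1+a_\lambda)+C_N\sum_\lambda\min\{1,a_\lambda^2\}\Bigr).
\end{equation}

By (G5), the second sum is $o(\ell)$. In the first sum, the eigenvalues at distance at least $\ell^{0.1}$ from $z$ contribute at most
\[ 2\int_{\ell^{0.1}}^\infty\mu(B(z,t))\,t^{-3}\,dt\le\ell+o(\ell), \]
where we use $\mu(\C)=n$ for $t\ge\sqrt n$. If $z$ is at distance at least $n^{-\delta}$ from the spectrum, the other eigenvalues contribute at most
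\[ O(\ell^{0.81})+2\int_0^{\delta\ell}\mu(B(z,e^{-t}))\,dt\le o(\ell)+C\sqrt\delta\,\ell. \]
Choose $\delta<0.01$ with $C\sqrt\delta\le0.005$. Since $b_\eta\le n^{-1.02}\|(X-z)^{-1}\|_{\mathrm{HS}}^2$, the bound \eqref{eq:mom} gives $\E[b_\eta(z)^N\mid\mu]\le n^{-0.015N+o(1)}$ for these $z$. Take $N$ large. By Minkowski's inequality, Markov's inequality, and a union bound, with high probability these $z$ contribute at most $n^{-0.01}$ to $\int_{B(x,2)}b_\eta$, for every $x$.

The rest of $B(x,2)$ has area $O(\ell n^{-2\delta})$, and there $b_\eta\le n^{o(1)}$ by \eqref{eq:ll}. The lemma follows from \eqref{eq:elem}.
\end{proof}

\begin{lemma}\label{lem:remove}
Let $X$ be an iid matrix satisfying Assumption \ref{assump}. Suppose that $\max_x\int_{B(x,1)}(L_\eta-L_{\eta/2})\ll n^{-\delta}$ with high probability. Then $\max_x\int_{B(x,1)}|L_\eta-L_0|\ll\ell n^{-\delta}$ with high probability.
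\end{lemma}

\begin{proof}
By \cite[Theorem 2.1]{TVcirc}, there is a constant $C$ such that $\Prob(s_1(z)\le n^{-C})\ll n^{-12}$, uniformly for $|z|\le2\sqrt n$. So with high probability the set of these $z$ with $s_1(z)\le n^{-C}$ has area at most $n^{-10}$. This set contributes $O(n^{-4})$ to each integral, because $L_\eta\le n^2$ by \eqref{eq:ll} and the negative part of $L_0$ has $L^2$ norm $O(n)$. Elsewhere, \eqref{eq:elem} gives $0\le L_\eta-L_0\ll\ell\,(L_\eta-L_{\eta/2})$.
\end{proof}

\end{document}
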